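# Counting the Inputs Behind an Attention Output: Tight Limits for Data Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Song, Xie and Yang proposed recovering the input of a softmax attention layer from its weights and output by Newton's method, given a good initial point. We ask how much of the input that point has to reveal, and answer by counting preimages. For every query–key matrix of rank $r\ge 56$, every invertible value matrix, and every sufficiently large sequence length $n$ divisible by $4$, the largest number of well-conditioned inputs sharing one output is $n^{\Theta(nr)}$. This includes the layer whose weights are identity matrices. We also exhibit polynomially conditioned inputs in dimension $d\le\sqrt n$ whose recovery needs $\Omega(nd\log n)$ bits of side information, whatever the running time. Up to a constant factor, that is the cost of sending the input itself. The lower bounds come from a simulation theorem: extra tokens can impose arbitrary homogeneous linear inequalities on the other tokens, with attention weights acting as Lagrange multipliers.

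## 1 Introduction

An attention layer [VSP+17] replaces each token by a weighted average of all tokens. Whether this averaging can be undone determines what a leaked activation reveals about a private input.

**Definition 1.1 (Attention layer).** Let $W,V\in\mathbb R^{d\times d}$ and $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$. Define $P(X)\in\mathbb R^{n\times n}$ and $F_W(X)\in\mathbb R^{d\times n}$ by
$$P(X)_{ij}:=\frac{\exp(x_i^\top Wx_j)}{\sum_{j'}\exp(x_i^\top Wx_{j'})},\qquad F_W(X)_i:=\sum_jP(X)_{ij}\,x_j .$$
The output of the layer is $B=F_W(X)^\top V$.

We assume throughout that $V$ is invertible, which is the best case for an attacker. Knowing $B$ is then the same as knowing $F_W(X)$.

Deng, Song, Xie and Yang [DSXY23] study the loss $\|F_W(X)^\top V-B\|_F^2$ with a ridge penalty. When the weights and data have norm at most $R$, their theorem says that a Newton-type method converges to the minimizer from within distance $1/\mathrm{poly}(n,d,R)$. Such an initial point can be described with $O(nd\log(ndR))$ bits. Since the output supplies $nd$ equations in $nd$ unknowns, one might expect most of these bits to be redundant.

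> *How many inputs can share one attention output, and how much must an attacker know in advance to choose among them?*

Degenerate examples are easy to find. If all tokens lie in a subspace on which the form $x^\top Wy$ vanishes, the output reveals only their mean. We exclude such examples by counting only inputs that local methods can recover.

**Definition 1.2 (Regular preimages).** An input $X$ is *$\kappa$-regular* if $\|X\|_F\le\kappa$ and the Jacobian $\nabla F_W(X)$ has an inverse of norm at most $\kappa$. Let $N_W(n,\kappa)$ be the largest number of $\kappa$-regular inputs of length $n$ with a common output.

For $V=I$, the unpenalized loss has Hessian $\succeq2\kappa^{-2}I$ at each $\kappa$-regular preimage. Each one is therefore an isolated global minimizer that attracts Newton's method from within distance $1/\mathrm{poly}(n,\kappa,\|W\|)$.

### 1.1 Our Result

Below, $c,C>0$ are absolute constants and $c_W$ depends only on $W$.

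**Theorem 1.3 (Informal version of Theorem F.2).** Let $W$ be any matrix of rank $r\ge56$, and let $n\ge r^2$ be divisible by $4$. Whenever $c_Wn^{Cr}\le\kappa\le2^{n^2}$,
$$N_W(n,\kappa)=n^{\Theta(nr)},$$
with absolute constants in the exponent.

The collisions are exact, and by the inverse function theorem they persist on an open set of outputs. The theorem holds for all weights of the given rank, so neither random initialization nor training avoids it.

**Theorem 1.4 (Informal version of Theorem F.3).** Let $W=-I$, $V=I$ and $8\le d\le\sqrt n$, with $n$ divisible by $4$. There is a distribution on $n^C$-regular inputs for which any attack that recovers every token to within distance $1$, with probability $1/2$, needs $\Omega(nd\log n)$ bits of side information.

Here $R=\mathrm{poly}(n)$, so the lower bound matches the length of the initial point in [DSXY23]. In the worst case, no algorithm or regularizer can recover the data from asymptotically less.

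**Roadmap.** Section 2 reviews earlier work, Section 3 fixes notation, and Section 4 outlines the argument. Section 5 discusses what remains open. The proofs are in the appendix.

## 2 Related Works

**Inverting attention.** The closest work is [DSXY23], whose model we use. Lipschitz bounds give sufficient conditions for residual attention blocks to be invertible [KPM21, VBT21]. Over a finite vocabulary, generic weights separate distinct prompts [MFT24, NMC+25], and [NMC+25] gives a recovery algorithm. Those results fix a discrete input set before the weights are drawn, whereas our inputs are continuous. We know of no earlier estimate of the growth rate of the number of regular preimages.

**Other counting and identifiability questions.** The papers [HMK25, Kon26] describe the sets of *weights* that realize a given attention function. The paper [MMCT26] bounds the number of different *outputs* by a packing argument. In our problem, packing gives the upper bound $\kappa^{O(nr)}$, which is already $n^{O(nr^2)}$ at the smallest $\kappa$ in Theorem 1.3.

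**Zeros of exponential systems.** Khovanskii's method [Kho91] bounds nondegenerate zeros without reference to conditioning, and was applied to Gaussian mixtures in [AEH17]. Applied directly to our $n^2$ exponentials, it gives $2^{O(n^4)}$. Our upper bound follows Yomdin's principle of replacing a smooth map by Taylor polynomials [YC04], combined with Warren's bound on sign patterns [War68].

**Ideas from optimization.** Exponential penalties are a classical way to approximate linear constraints and their multipliers [CS94]. Here the penalty terms are themselves unknown tokens, which the same output must determine. One direction of negative curvature already makes quadratic programming hard [PV91], and we exploit a single negative direction when $W=I$. Our polyhedron in Appendix D is modeled on deformed products [AZ99] and on the recursive approximations of the disc and the parabola in [BN01, Yar17].

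## 3 Preliminary

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$. Vectors and tuples of vectors carry the Euclidean norm, and linear maps carry the operator norm. The symbol $\nabla G$ denotes the Jacobian of $G$. Two maps are *$\delta$-close* on a set if their values and their Jacobians differ there by at most $\delta$. The expression $\mathrm{poly}(\cdot)$ denotes a bound by a polynomial with absolute degree and coefficients.

### 3.2 Model Weights

Let $e_1,e_2$ be the standard basis of $\mathbb R^2$. The letter $\omega$ always denotes one of
$$I_2,\qquad -I_2,\qquad \begin{pmatrix}0&1\\-1&0\end{pmatrix},$$
and $\omega^{\oplus j}$ is block diagonal with $j$ copies of $\omega$.

For $q$ divisible by $4$, let $\mathcal Z_q$ be the vertex set of the regular $q$-gon on the unit circle that contains $e_1$. It contains $e_2$ and is invariant under $\pm\omega^\top$. Distinct points of $\mathcal Z_q$ have inner product at most $1-8/q^2$, and hence distance at least $4/q$.

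## 4 Constructing and Counting Preimages

### 4.1 Tokens as Constraints

Add a token $\Lambda g$, with $\Lambda$ large. An ordinary token $x$ ignores it if $x^\top Wg<0$, and has a huge output if $x^\top Wg>0$. Near the hyperplane $x^\top Wg=0$, it can give the new token weight about $\mu/\Lambda$ for any $\mu>0$, which adds $\mu g$ to its output. So the new token acts as a wall with multiplier $\mu$. Two extra coordinates let us prescribe where the walls themselves attend, so that their outputs hold them in place.

### 4.2 Many Solutions per Token

Every $W$ of rank $r$ restricts to a model matrix $\omega^{\oplus j}$ on a subspace of dimension $\Omega(r)$. We use $O(mL)$ walls to describe a polyhedron of dimension $2L$ with at least $m^L$ vertices, where $L=\Theta(r)$ and $m=\Theta(n/r)$. The other tokens form $\Omega(n)$ small groups. Each group can independently choose among $m^L$ vertices without changing the output.

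If $\omega\neq I_2$, tokens attend to one another in short cycles, and a product of polygons suffices. If $\omega=I_2$, we find a two-token configuration whose inverse Jacobian has a negative direction. We couple that direction to a polyhedron with $m^L$ vertices that project onto a parabola.

### 4.3 The Upper Bound

Near a $\kappa$-regular preimage, attention weights below $1/\mathrm{poly}(\kappa)$ can be discarded. The others can be replaced by polynomials of degree $O(\log\kappa)$. Warren's theorem counts the possible sets of discarded weights, and Bézout's theorem counts the solutions for each set.

## 5 Conclusion and Future Discussion

For long sequences, the rank of $W$ determines the logarithm of the worst-case number of regular preimages, up to constants. The side information in a good initial point cannot in general be reduced by more than a constant factor.

These are worst-case statements about one layer without normalization or a residual connection. Our inputs have large norms, and Remark E.2 shows that norms of size $n^{\Omega(1)}$ are necessary when $\kappa=\mathrm{poly}(n)$. We leave open the count for small ranks, a $\log\log\kappa$ gap when $r$ is comparable to $n$, and whether $\kappa=n^{O(1)}$ suffices for $W=I$ in growing dimension.

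# Appendix

**Roadmap.** Appendix A collects tools. Appendix B simulates constraints by tokens. Appendices C and D construct systems with many solutions. Appendix E proves the upper bound, and Appendix F assembles the main theorems.

## A Facts and Tools

Write $\ell_i(X):=\log\sum_j\exp(x_i^\top Wx_j)$.

**Fact A.1.** Consider $k$ tokens and put $Q=\mathrm{poly}(k,\|X\|_F,\|W\|)$. The following also hold when each softmax is restricted to a nonempty set of tokens.

- **Part 1.** The maps $P,F_W,\ell_i$ and their derivatives up to order three have norm at most $Q$.
- **Part 2.** Deleting logits that lie at least $\tau$ below the maximum of their row changes $P$, $F_W$ and $\nabla F_W$ by at most $Qe^{-\tau}$.

*Proof.* If a softmax has value $p$, its Jacobian is $\mathrm{diag}(p)-pp^\top$, and the gradient of its log-normalizer is $p$. The deletion changes $p$ by at most $2ke^{-\tau}$. Both parts follow by the chain rule. ∎

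**Lemma A.2 (Perturbation).** Let $H\ge1$, and let $G^0,G$ be $C^1$ maps from the ball of radius $1/H$ around $z_0\in\mathbb R^\nu$ to $\mathbb R^\nu$. Suppose that

- $G^0(z_0)=0$, $\|\nabla G^0(z_0)^{-1}\|\le H$, and $\nabla G^0$ is $H$-Lipschitz;
- $G$ is $\delta$-close to $G^0$, with $\delta\le1/(8H^3)$.

Then $G$ has exactly one zero $z$ within distance $1/(4H^2)$ of $z_0$. It satisfies $\|z-z_0\|\le2H\delta$ and $\|\nabla G(z)^{-1}\|\le2H$.

*Proof.* Let $J=\nabla G^0(z_0)$. On the smaller closed ball, $\|\nabla G-J\|\le1/(2H)$. So $z\mapsto z-J^{-1}G(z)$ is a $\frac12$-contraction there. It moves $z_0$ by at most $H\delta\le1/(8H^2)$, and hence preserves the ball. Its fixed point is the required zero. The bound on the inverse follows from the Neumann series. ∎

**Lemma A.3 (Subspaces).** Let $E$ be an injective matrix and $W_0=E^\top WE$. Let $\mathcal E$ be the space of inputs whose tokens lie in the range of $E$.

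- **Part 1.** $F_W(EY)=EF_{W_0}(Y)$, and both sides use the same attention matrix $P$.
- **Part 2.** $\nabla F_W(EY)$ is block triangular with respect to $\mathcal E\oplus\mathcal E^\perp$. Its diagonal blocks are $E\Delta\mapsto E\,\nabla F_{W_0}(Y)[\Delta]$ and $\Delta\mapsto\Delta P^\top$.

*Proof.* The logits agree, which gives Part 1. For Part 2, we have
$$\nabla F_W(EY)[\Delta]=\Delta P^\top+EY(\nabla P[\Delta])^\top ,$$
and the second term lies in $\mathcal E$. ∎

**Lemma A.4 (Reduction to model weights).** If $W$ has rank $r$ and $j\le r/14$, then $E^\top WE=\omega^{\oplus j}$ for some $E$ and $\omega$.

*Proof.* Start with $U=\mathbb R^d$. While some $e\in U$ has $e^\top We\ne0$, scale it so that $e^\top We=\pm1$, record it, and replace $U$ by
$$\{x\in U:\ e^\top Wx=0,\ x^\top We=0\}.$$
The first equation lowers the rank of the restricted form by exactly one, because the form becomes block triangular with first row $(\pm1,0,\dots,0)$. The second deletes at most one row and one column, and so lowers the rank by at most two.

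Suppose the process stops after $s$ steps. On the recorded vectors the form is diagonal with entries $\pm1$. On the final $U$ it is alternating, with rank at least $r-3s$. If $s\ge2r/7$, one sign occurs at least $2j$ times. Otherwise the alternating form has rank at least $2j$, and we take $j$ pairs from a symplectic basis. ∎

## B Simulating Constraints by Tokens

Section B.1 defines an auxiliary problem with masks and constraints. Section B.2 removes the masks, and Section B.3 removes the constraints.

### B.1 Constrained Systems

**Definition B.1.** A *system* on $k$ tokens consists of an orthogonal matrix $W$, nonempty masks $S_i\subseteq[k]$, normals $g_1,\dots,g_M$, and targets $b_1,\dots,b_k$. Let $P(X)$ and $F(X)$ be as in Definition 1.1, with the $i$-th softmax restricted to $S_i$.

A *label* is a tuple $A=(A_1,\dots,A_k)$ of proper subsets of $[M]$. For each label, let $G_A(X,\mu)$ be the square map with components
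$$F(X)_i+\sum_{a\in A_i}\mu_{ia}g_a-b_i\quad(i\in[k]),\qquad x_i^\top Wg_a\quad(i\in[k],\ a\in A_i).$$
We call $X$ an *$H$-solution* with label $A$ if, for some $\mu$,

- $G_A(X,\mu)=0$;
- $\mu_{ia}\ge1/H$ for $a\in A_i$, and $x_i^\top Wg_a\le-1/H$ for $a\notin A_i$;
- $k$, $M$, $\|X\|_F$, $\|\mu\|$, all $\|g_a\|$, $\|P(X)^{-1}\|$ and $\|\nabla G_A(X,\mu)^{-1}\|$ are at most $H$.

Two $H$-solutions with different labels are at least $H^{-2}$ apart, since some $x_i^\top Wg_a$ is zero at one and at most $-1/H$ at the other.

### B.2 Removing the Masks

**Lemma B.2.** Let $H\ge32$. Suppose that

- the tokens of a system are divided into nonempty groups indexed by $\mathcal Z_q$;
- the mask of each token in group $\zeta$ is the group $\omega^\top\zeta$.

Then there is an unmasked system with matrix $W\oplus\omega$ and the same $k,M$, such that every $H$-solution $X$ of the old system yields a $\mathrm{poly}(H)$-solution of the new one. Its old coordinates are within $H^{-3}$ of $X$.

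*Proof.* Let $\zeta_i$ be the group of token $i$, and let $\rho=H^C$ for a large absolute $C$. Write the new tokens as $(x_i,y_i)$ with $y_i\in\mathbb R^2$. Take normals $(g_a,0)$ and targets $(b_i,\rho\,\omega^\top\zeta_i)$.

Fix an $H$-solution and its label. Let $G^0$ be the map of the new system with the old masks retained, and set $y_i=\rho\zeta_i$. The new coordinates add $\rho^2\langle\omega^\top\zeta_i,\zeta_j\rangle$ to logit $(i,j)$. This equals $\rho^2$ for all $j\in S_i$. So $P$ is unchanged and $G^0$ vanishes.

Since $y_j$ is constant on $S_i$ and the rows of $P$ sum to one, the new output coordinates have differential $\sum_jP_{ij}\,\mathrm dy_j$. Thus $\nabla G^0$ is block triangular, with diagonal blocks $\nabla G_A$ and $P\otimes I_2$. By Fact A.1, its inverse and its Lipschitz constant on the unit ball around this point are at most $\mathrm{poly}(\rho)$.

On that ball, every logit with $j\notin S_i$ lies below every logit with $j\in S_i$ by at least
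$$8\rho^2/H^2-2(H+1)^2-2(2\rho+1)\ \ge\ \rho .$$
So the unmasked map is $\mathrm{poly}(\rho)e^{-\rho}$-close to $G^0$. Lemma A.2 gives a zero within $\mathrm{poly}(\rho)e^{-\rho}$, with inverse Jacobian at most $\mathrm{poly}(\rho)$. For large $C$, the strict inequalities and the bound on $P^{-1}$ lose at most a factor of two. ∎

### B.3 Removing the Constraints

**Theorem B.3 (Simulation).** Consider an unmasked system, and integers $n,H$ such that

- $H\ge\max\{n,32\}$;
- $n-k$ is divisible by $4$ and at least $M+2$.

Then there is one target for $F_{W\oplus\omega}$ on $n$ tokens such that every $H$-solution $X$ yields a $\mathrm{poly}(H)$-regular preimage of it. The attention matrix of this preimage has inverse of norm at most $\mathrm{poly}(H)$. The old coordinates of its first $k$ tokens are within $H^{-3}$ of $X$.

*Proof.* **Step 1: preparing the normals.** Put $M'=n-k$. Append copies of $\sum_{a\le M}g_a$ until there are $M'-2$ normals. Each $A_i$ is a proper subset of $[M]$, so the added constraints have value at most $-1/H$ at every $H$-solution. Set $g_{M'-1}=g_{M'}=0$.

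List $\mathcal Z_{M'}$ as $\zeta_1,\dots,\zeta_{M'}$, ending with $e_1,e_2$. With $\rho=H^4$, replace
$$W\to W\oplus\omega,\qquad g_a\to(g_a,\rho\zeta_a),\qquad b_i\to\big(b_i,\ \rho(H^2+1)(e_1+e_2)\big).$$
Extend an $H$-solution by zero coordinates, add $M'-1$ and $M'$ to each $A_i$, and define the new multipliers by
$$\mu_{i,M'-1}e_1+\mu_{i,M'}e_2=(H^2+1)(e_1+e_2)-\sum_{a\in A_i\cap[M]}\mu_{ia}\zeta_a .$$
The last sum has norm at most $H^2$, so both new multipliers are at least $1$. All equations hold.

The linearized equations can be solved in three stages. The new constraints determine the new coordinates. The old equations then determine the old variables. Finally, the new output coordinates determine the new multipliers. Each stage costs a factor $\mathrm{poly}(H)$, so we have an $H_1$-solution with $H\le H_1=\mathrm{poly}(H)$.

From now on, $W,g_a,b_i,A_i$ refer to this extended system. Define a permutation $\pi$ by $\zeta_{\pi(a)}=\omega^\top\zeta_a$. The old coordinates contribute at most $H^4$ in absolute value to any $g_a^\top Wg_{a'}$. Since $8\rho^2/M'^2\ge8H^6$, we get
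$$g_a^\top Wg_{\pi(a)}\ \ge\ 1+\max\Big\{0,\ \max_{a'\ne\pi(a)}g_a^\top Wg_{a'}\Big\}.\tag{1}$$

**Step 2: adding the walls.** Let $\Lambda=H_1^C$ for a large absolute $C$. Consider the $n$ tokens
$$x_1,\dots,x_k,\qquad w_a=\Lambda g_a+v_a\quad(a\in[M']),$$
where $X$ and $v$ are unknown. The target is $b_i$ at $x_i$ and $\Lambda g_{\pi(a)}$ at $w_a$. It does not depend on the solution being simulated. Let $\Phi(X,v)$ be the attention output minus this target.

Let $\ell_i(X)$ and $F(X)$ involve only the first $k$ tokens, and put
$$\hat\mu_{ia}(X,v):=\Lambda\exp\big(x_i^\top Ww_a-\ell_i(X)\big).$$
The output at $x_i$ is exactly
$$\frac{F(X)_i+\sum_a\hat\mu_{ia}\,(g_a+v_a/\Lambda)}{1+\Lambda^{-1}\sum_a\hat\mu_{ia}}.\tag{2}$$

Fix an $H_1$-solution $(X^*,\mu^*)$ with label $A$. Form $G(X,\mu,v)$ from $\Phi$ as follows. For each $a\in A_i$, replace $\hat\mu_{ia}$ in (2) by a free variable $\mu_{ia}$, and append the component
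$$\frac1\Lambda\log\frac{\hat\mu_{ia}}{\mu_{ia}}=x_i^\top Wg_a+\frac{x_i^\top Wv_a-\ell_i(X)+\log\Lambda-\log\mu_{ia}}{\Lambda}.\tag{3}$$
Every zero of $G$ gives a zero of $\Phi$.

We compare $G$ with $G^0:=\big(G_A(X,\mu),(v_{\pi(a)})_a\big)$ on the ball of radius $1/(2H_1^2)$ around $(X^*,\mu^*,0)$.

- For $a\notin A_i$ we have $x_i^\top Wg_a\le-1/(2H_1)$. So $\hat\mu_{ia}$ and its derivative are at most $\mathrm{poly}(\Lambda)e^{-\Lambda/(4H_1)}$. Hence (2) is $\mathrm{poly}(H_1)/\Lambda$-close to $F(X)_i+\sum_{a\in A_i}\mu_{ia}g_a$.
- For $a\in A_i$ we have $\mu_{ia}\ge1/(2H_1)$. So (3) is $\mathrm{poly}(H_1)(\log\Lambda)/\Lambda$-close to $x_i^\top Wg_a$.
- By (1), the logit from $w_a$ to $w_{\pi(a)}$ exceeds all others in its row by at least $\Lambda^2-\mathrm{poly}(H_1)\Lambda\ge\Lambda$. So the residual at $w_a$ is $\mathrm{poly}(\Lambda)e^{-\Lambda}$-close to $v_{\pi(a)}$.

For large $C$, the map $G$ is therefore $\Lambda^{-1/2}$-close to $G^0$. The map $G^0$ does not involve $\Lambda$, and it satisfies the hypotheses of Lemma A.2 with parameter $\mathrm{poly}(H_1)$. We obtain a zero of $G$ within $\mathrm{poly}(H_1)\Lambda^{-1/2}\le H^{-3}$, at which $\|\nabla G^{-1}\|\le\mathrm{poly}(H_1)$.

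**Step 3: regularity.** Substituting $\mu=\hat\mu(X,v)$ gives the identity $G(X,\hat\mu,v)=(\Phi(X,v),0)$. Differentiate it at the zero in a direction $\Delta$ of $(X,v)$. This gives
$$\|\Delta\|\le\|\nabla G^{-1}\|\cdot\|\nabla\Phi[\Delta]\|.$$
All tokens have norm $\mathrm{poly}(H)$, so the preimage is $\mathrm{poly}(H)$-regular.

Its attention matrix is within $\mathrm{poly}(H_1)\Lambda^{-1/2}$ of the direct sum of $P(X^*)$ and a permutation matrix. Its inverse therefore has norm at most $2H_1$. ∎

## C Construction, Case 1: $\omega\ne I_2$

**Lemma C.1.** Let $\omega\ne I_2$ and $L\ge1$, and let $m,k$ be positive multiples of $4$. There is a system with matrix $\omega^{\oplus(L+1)}$, $k$ tokens, $mL$ normals, and masks as in Lemma B.2, which has $\mathrm{poly}(m,L,k)$-solutions with at least $m^{Lk/4}$ different labels.

*Proof.* **The system.** Index the tokens by $\mathcal Z_k$. Put $\pi(i)=\omega^\top i$ and $S_i=\{\pi(i)\}$. Then $F(X)_i=x_{\pi(i)}$, and $P$ is a permutation matrix.

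Write vectors as elements of $\mathbb R^2\times(\mathbb R^2)^L$. For each $l\in[L]$ and each outer unit edge normal $\theta$ of the polygon $\mathcal Z_m$, include the normal
$$g=\big(-\cos(\pi/m)\,e_1;\ 0,\dots,\theta,\dots,0\big),$$
with $\theta$ in slot $l$. Every target is $b=m(\omega e_1-Le_1;\,0)$.

**The solutions.** Choose $v_i\in\mathcal Z_m^L$ subject to $v_{\pi(i)}=-\omega^\top v_i$, where $\omega$ acts on each slot. If $\omega=-I_2$, the cycles of $\pi$ have length $2$ and $-\omega^\top=I_2$. Otherwise they have length $4$ and $(-\omega^\top)^4=I_2$. In both cases there are $m^L$ independent choices per cycle. Put
$$x_i=m\,W(e_1;v_i).\tag{4}$$

Then $x_i^\top Wg=m(\langle v_{i,l},\theta\rangle-\cos(\pi/m))$. This vanishes for the two edges at $v_{i,l}$. For every other edge it is at most
$$m\big(\cos(3\pi/m)-\cos(\pi/m)\big)\le-16/m.$$
Let $A_i$ consist of the $2L$ vanishing constraints, each with multiplier $m/(2\cos(\pi/m))$. The two edge normals at $v_{i,l}$ sum to $2\cos(\pi/m)v_{i,l}$. Therefore
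$$F(X)_i+\sum_{a\in A_i}\mu_{ia}g_a=m(\omega e_1;-v_i)+m(-Le_1;v_i)=b .$$
Different choices give different labels.

**The Jacobian.** Suppose $\|\nabla G_A[\dot X,\dot\mu]\|\le1$, and write $\approx$ for equality up to an error of norm $\mathrm{poly}(m,L,k)$. Put $W^\top\dot x_i=(\sigma_i;\tau_i)$.

The two active edge normals in each slot form an angle $2\pi/m$. So the constraint equations give $\tau_i\approx\langle\sigma_i,e_1\rangle v_i$. For $j=\pi(i)$, it follows that
$$\dot x_j\approx\big(\omega\sigma_j;\,-\langle\sigma_j,e_1\rangle v_i\big).$$
The vectors $(e_1;v_i)$ and $(e_2;0)$ are orthogonal to all active normals of token $i$. Pairing them with its output equation gives
$$(\omega-Le_1e_1^\top)\sigma_j\approx0 .$$
This matrix has determinant $1-L\omega_{22}\ge1$. Hence $\sigma_j\approx0$ for all $j$, and so $\dot X\approx0$. The slots of the output equations then give $\dot\mu\approx0$. ∎

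## D Construction, Case 2: $\omega=I_2$

Section D.1 finds a negative direction, Section D.2 builds the polyhedron, and Section D.3 joins them.

### D.1 A Negative Direction

**Lemma D.1.** There are absolute constants $T,\lambda>0$ with the following property. Let $W=I_2$, and let $X^0$ consist of $x_1^0=(4,0)$ and $x_2^0=(5,T)$. Then $P^0:=P(X^0)$ and $J:=\nabla F_W(X^0)$ are invertible, and $\xi:=(\lambda e_2,0)\in\mathbb R^4$ satisfies $\langle\xi,J^{-1}\xi\rangle=-\frac12$.

*Proof.* Let $\sigma$ be the logistic function. For $i=1,2$,
$$F(X)_i=x_2+\sigma(\langle x_i,x_1-x_2\rangle)(x_1-x_2).$$
At $X^0$ the two arguments of $\sigma$ are $-4$ and $-5-T^2$. They differ, so $\det P^0\ne0$. With $p=\sigma(-4)$ and $\alpha=1-p>\frac12$,
$$K:=\frac{\partial F_1}{\partial x_1}=p\begin{pmatrix}1-3\alpha&\alpha T\\-3\alpha T&1+\alpha T^2\end{pmatrix},\qquad (K^{-1})_{22}=\frac{1-3\alpha}{p\,(1-3\alpha+\alpha T^2)}.$$
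As $T\to\infty$, we have $K^{-1}=O(1)$, $(K^{-1})_{22}=-\Theta(T^{-2})$, and
$$J=\begin{pmatrix}K&O(T^2)\\0&I_2\end{pmatrix}+O(T^2e^{-T^2}).$$
For large $T$, it follows that $J$ is invertible and $(J^{-1})_{22}=(K^{-1})_{22}+O(T^6e^{-T^2})<0$. Fix such a $T$, and choose $\lambda$ to normalize. ∎

### D.2 A Polyhedron over a Parabola

Fix $m\ge2$ and $L\ge1$, and put $\eta=1/(8m)$. The variables are $t=t_0$ and
$$u=(t_1,\dots,t_{L-1},h_1,\dots,h_L)\in\mathbb R^{2L-1},$$
and we set $t_L:=0$. For $l\in[L]$ and $j\in\{0,\dots,m-1\}$, define
$$\phi_{l,j,\pm}(t,u):=2jt_{l-1}-j^2\pm\tfrac12(t_{l-1}-j-\eta t_l)-h_l .$$
Write these $2mL$ affine functions as $\phi_a=\alpha_at+\langle\beta_a,u\rangle-\gamma_a$. Note that $|\alpha_a|\le2m$. Let $u_\star\in\mathbb R^{2L-1}$ have $h_l$-coordinate $-\eta^{2(l-1)}$ and all other coordinates zero.

**Lemma D.2.** For each $(j_1,\dots,j_L)\in\{0,\dots,m-1\}^L$, let $\mathcal A=\{(l,j_l,\pm):l\in[L]\}$. There is a point $(t,u)$ of norm $\mathrm{poly}(m,L)$ such that:

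- **Part 1.** $\phi_a=0$ for $a\in\mathcal A$, and $\phi_a\le-\frac14$ for $a\notin\mathcal A$.
- **Part 2.** The square matrix with rows $(\alpha_a,\beta_a)$, $a\in\mathcal A$, has an inverse of norm $\mathrm{poly}(m,L)$.
- **Part 3.** There are $\mu_a\in[\eta^{2L}/4,\,1]$ with $\sum_{a\in\mathcal A}\mu_a\alpha_a=2t$ and $\sum_{a\in\mathcal A}\mu_a\beta_a=u_\star$.

*Proof.* For $l=L,\dots,1$, set $t_{l-1}=j_l+\eta t_l$ and $h_l=2j_lt_{l-1}-j_l^2$. By induction $0\le t_l\le m$, so $0\le\eta t_l\le\frac18$.

**Proof of Part 1.** With $s=j-j_l$, substitution gives $\phi_{l,j,\pm}=2s\eta t_l-s^2\mp s/2$. This is zero for $s=0$. Otherwise it is at most $\frac34|s|-s^2\le-\frac14$.

**Proof of Part 2.** The two rows at level $l$ have difference $\mathrm dt_{l-1}-\eta\,\mathrm dt_l$ and average $2j_l\,\mathrm dt_{l-1}-\mathrm dh_l$. Since $\eta<1$, back substitution recovers each $\mathrm dt_l$ from the differences with a loss of at most a factor $L$. The averages then give each $\mathrm dh_l$.

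**Proof of Part 3.** Take $\mu_{l,j_l,\pm}=\eta^{2(l-1)}(\frac12\pm2\eta t_l)$. Then
$$\begin{aligned}\sum_{a\in\mathcal A}\mu_a\,\mathrm d\phi_a&=\sum_l\eta^{2(l-1)}\big(2t_{l-1}\,\mathrm dt_{l-1}-2\eta^2t_l\,\mathrm dt_l-\mathrm dh_l\big)\\&=2t\,\mathrm dt-\sum_l\eta^{2(l-1)}\,\mathrm dh_l ,\end{aligned}$$
where the first step uses $t_{l-1}=j_l+\eta t_l$ and the second step telescopes. ∎

### D.3 The System

**Lemma D.3.** Let $m\ge2$ and $L\ge1$, and let $k$ be a positive multiple of $8$. There is a system with matrix $I_{2L+1}$, $k$ tokens, $2mL$ normals, and masks as in Lemma B.2, which has $\mathrm{poly}(m^L,k)$-solutions with $m^{Lk/2}$ different labels.

*Proof.* It suffices to construct an unmasked two-token system with $m^L$ labels. We then take $k/2$ copies with the same normals, index them by $\mathcal Z_{k/2}$, and let each copy attend only to itself. The equations of different copies are independent.

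**The system.** Let $\epsilon=m^{-CL}$ for a large absolute $C$. Let $\bar u\in\mathbb R^{2L-1}$ have every $h_l$-coordinate equal to $1+2m\lambda T$ and all other coordinates zero. In $\mathbb R^2\times\mathbb R^{2L-1}$, take
$$g_a=\big(\epsilon\lambda\alpha_ae_2-\tfrac14\epsilon^2\gamma_ae_1;\ \beta_a\big),\qquad b_1=\big(F(X^0)_1;\ u_\star\big),\qquad b_2=\big(F(X^0)_2;\ \epsilon P^0_{22}\bar u\big).$$
Parametrize the tokens by $Y=(y_1,y_2)\in\mathbb R^4$ and $u,u'\in\mathbb R^{2L-1}$:
$$x_1=(x_1^0+\epsilon y_1;\ \epsilon^2u),\qquad x_2=(x_2^0+\epsilon y_2;\ \epsilon u').$$

We restrict $(Y,u,u',\mu)$ to norm $\mathrm{poly}(m,L)$. The symbol $\tilde O(\epsilon)$ denotes a function whose value and derivative in these variables are at most $\epsilon\,\mathrm{poly}(m,L)$. Expanding the inner products gives
$$\begin{aligned}\epsilon^{-2}\langle x_1,g_a\rangle&=\phi_a(\langle\xi,Y\rangle,u)+\tilde O(\epsilon),\\ \epsilon^{-1}\langle x_2,g_a\rangle&=\lambda T\alpha_a+\langle\beta_a,u'\rangle+\tilde O(\epsilon).\end{aligned}\tag{5}$$

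**The limiting equations.** Fix $\mathcal A$ from Lemma D.2, and take the label $(\mathcal A,\emptyset)$. We rescale the components of $G_A$ as follows. Divide the first two output coordinates of both tokens by $\epsilon$. Divide the remaining output coordinates of token $2$ by $\epsilon$, and the active constraints by $\epsilon^2$.

The last $2L-1$ coordinates change the logits by $\epsilon\,\tilde O(\epsilon)$, and $P=P^0+\tilde O(\epsilon)$. By Taylor's theorem and (5), the rescaled map is $G^0+\tilde O(\epsilon)$, where $G^0$ is the affine map with the four blocks
$$JY+\Big(\sum_{a\in\mathcal A}\mu_a\alpha_a\Big)\xi,\qquad\sum_{a\in\mathcal A}\mu_a\beta_a-u_\star,\qquad P^0_{22}(u'-\bar u),\qquad\big(\phi_a(\langle\xi,Y\rangle,u)\big)_{a\in\mathcal A}.$$

Take $(t,u,\mu)$ from Lemma D.2, and set $u'=\bar u$ and $Y=-2tJ^{-1}\xi$. Lemma D.1 gives $\langle\xi,Y\rangle=t$, so this point is a zero of $G^0$. At this point, the leading terms in (5) are at most $-\frac14$ for the inactive constraints of token $1$. They are at most $-1$ for all constraints of token $2$.

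**The Jacobian.** We solve $\nabla G^0[\dot Y,\dot u,\dot u',\dot\mu]=(f_1,f_2,f_3,f_4)$. The third block determines $\dot u'$. By Part 2 of Lemma D.2, the fourth determines $\dot u$ and $\langle\xi,\dot Y\rangle$.

Put $s=\sum_a\dot\mu_a\alpha_a$. The first block gives $\dot Y=J^{-1}(f_1-s\xi)$, and hence
$$\langle\xi,\dot Y\rangle=\langle\xi,J^{-1}f_1\rangle+s/2 .$$
This determines $s$, and then $\dot Y$. Finally, $s$ and the second block determine $\dot\mu$, by the transpose of the matrix in Part 2. Thus $\|(\nabla G^0)^{-1}\|\le\mathrm{poly}(m,L)$.

Lemma A.2 now gives an exact zero within $\epsilon\,\mathrm{poly}(m,L)$. For large $C$, its multipliers are at least $\eta^{2L}/8$ and its inactive constraints are at most $-\epsilon^2/8$. Undoing the rescalings costs a fixed power of $1/\epsilon$, so it is a $\mathrm{poly}(m^L)$-solution. ∎

## E The Upper Bound

We use two classical theorems about real polynomials in $\nu$ variables.

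- **Bézout.** A system of $\nu$ equations of degree at most $D$ has at most $D^\nu$ zeros with invertible Jacobian.
- **Warren** [War68]. A list of $s\ge\nu$ polynomials of degree at most $D$ realizes at most $(4eDs/\nu)^\nu$ sign vectors in $\{+,-\}^s$.

**Lemma E.1.** Let $W$ have rank $r\ge1$, let $n\ge3$, and put $\bar r=\min\{r,n\}$. If $\kappa\ge n+\|W\|$, then
$$N_W(n,\kappa)\le\big(C\,(n/\bar r)\log\kappa\big)^{3n\bar r}.$$

*Proof.* Fix a target $(b_1,\dots,b_n)$.

**Step 1: reducing the dimension.** Let $K=\ker W\cap\ker W^\top$, so that $\dim K^\perp\le2r$. Split $X=(X',X'')$ along $K^\perp\oplus K$. Then
$$F_W(X)=\big(F_W(X'),\ X''P(X')^\top\big).$$
If $X$ is $\kappa$-regular, block triangularity shows that $X'$ is $\kappa$-regular for the restricted form. When $K\ne0$, it also shows that $P$ is invertible, so $X'$ and the target determine $X''$. We may therefore assume $d\le2r$.

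If $d>n$, the tokens span a proper subspace. By Lemma A.3, regularity forces $P$ to be invertible, so this subspace is $\mathrm{span}(b_1,\dots,b_n)$. Restrict to it with an orthonormal basis. This preserves $\kappa$-regularity, so we may assume $d\le\min\{2r,n\}$.

**Step 2: adding the normalizers.** Introduce variables $\tau\in\mathbb R^n$, and put $y_{ij}=x_i^\top Wx_j-\tau_i$. Consider the map in $\nu=n(d+1)$ variables
$$G^0(X,\tau):=\Big(\sum_je^{y_{ij}}x_j-b_i,\ \ \sum_je^{y_{ij}}-1\Big)_{i\in[n]}.$$
A regular preimage gives a zero $z=(X,\ell(X))$ at which all $y_{ij}\le0$. With $\theta_i=\ell_i(X)-\tau_i$, the components of $G^0$ are $e^{\theta_i}F_W(X)_i-b_i$ and $e^{\theta_i}-1$. Hence $\|\nabla G^0(z)^{-1}\|\le\mathrm{poly}(\kappa)$.

Choose $H=\mathrm{poly}(\kappa)$ so that, at every such $z$, the map $G^0$ satisfies the first hypothesis of Lemma A.2, and each $y_{ij}$ changes by at most $1$ within distance $1/H$. By Lemma A.2 with $\delta=0$, these zeros are more than $1/(4H^2)$ apart. They lie in a bounded set, so there are finitely many.

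**Step 3: passing to polynomials.** Take $T\in[C\log\kappa,\,C\log\kappa+1]$ such that no $y_{ij}$ equals $-T$ at any of these zeros. Assign to each zero the set $I=\{(i,j):y_{ij}>-T\}$.

Let $p$ be the Taylor polynomial of $\exp$ of degree $D=\lceil10(T+1)\rceil$. For $y\in[-T-1,1]$, both $p(y)$ and $p'(y)$ differ from $e^y$ by at most
$$e\,(T+1)^D/D!\ \le\ e\,(e/10)^D\ \le\ e^{1-T}.$$
Form $G^I$ from $G^0$ by replacing $e^{y_{ij}}$ with $p(y_{ij})$ for $(i,j)\in I$, and with $0$ otherwise.

Within distance $1/H$ of a zero with set $I$, the map $G^I$ is $\mathrm{poly}(\kappa)e^{-T}$-close to $G^0$. For large $C$, this error is at most $1/(16H^3)$. Lemma A.2 gives a nondegenerate zero of $G^I$ within $1/(8H^2)$. By Step 2, different preimages give different zeros.

**Step 4: counting.** Each $G^I$ has degree at most $2D+1$, so it accounts for at most $(2D+1)^\nu$ preimages. The set $I$ is determined by the signs of the $n^2$ quadratics $y_{ij}+T$. Listing each twice gives $2n^2\ge\nu$ polynomials, so Warren's theorem allows at most $(16en/(d+1))^\nu$ sets.

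The number of preimages is therefore at most
$$\Big((2D+1)\cdot\frac{16en}{d+1}\Big)^{n(d+1)}.$$
This expression increases with $d+1$ in the range $d+1\le3n$. Since $d+1\le3\bar r$, the lemma follows. ∎

**Remark E.2.** Suppose we count only inputs with $\|X\|,\|W\|\le R$, as in [DSXY23]. Then $y_{ij}\ge-2R^3-\log n$. Increasing $T$ by $2R^3$ leaves only one set $I$, and the count is at most $(C(R^3+\log\kappa))^{3n\bar r}$. So for $\kappa=\mathrm{poly}(n)$, having $n^{\Omega(n\bar r)}$ regular preimages requires $R=n^{\Omega(1)}$.

## F Final Result

**Lemma F.1.** Suppose that

- $n$ is divisible by $4$, and $1\le L\le n/32$;
- $E^\top WE=\omega^{\oplus(L+3)}$.

Then $\log N_W(n,\kappa)\ge\frac1{96}nL\log(2n/L)$. Here $\kappa=\mathrm{poly}(n,\|E\|,\|W\|)$ if $\omega\ne I_2$, and $\kappa=\mathrm{poly}(n^L,\|E\|,\|W\|)$ if $\omega=I_2$.

*Proof.* Set
$$m=4\lfloor n/(16L)\rfloor,\qquad k=8\lfloor n/32\rfloor .$$
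Then $m\ge\max\{8,n/(8L)\}$, $2mL\le n/2$, and $n/8\le k\le n/4$.

Lemma C.1 or Lemma D.3 gives $H$-solutions with at least $m^{Lk/4}$ labels. We may take $H\ge n$, with $H=\mathrm{poly}(n)$ in the first case and $H=\mathrm{poly}(n^L)$ in the second. Apply Lemma B.2 and then Theorem B.3. The old coordinates move by at most $2H^{-3}$, and the solutions were at least $H^{-2}$ apart. So we obtain distinct preimages of one target.

These preimages are for $W_0=\omega^{\oplus(L+3)}$ or $W_0=I_{2L+5}$. In the second case, delete one column of $E$. The matrix $W_0^\top E^\top W$ is a left inverse of $E$, with norm at most $\|E\|\|W\|$. Together with Theorem B.3, this bounds the inverses of both diagonal blocks in Lemma A.3. Multiplying the preimages by $E$ therefore gives distinct $\kappa$-regular preimages for $W$.

Finally, $m^3\ge2n/L$ and $k/4\ge n/32$. ∎

**Theorem F.2 (Formal version of Theorem 1.3).** Let $W$ have rank $r\ge1$, let $n\ge32$, and put $\bar r=\min\{r,n\}$.

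- **Part 1.** If $\kappa\ge n+\|W\|$, then
$$\log N_W(n,\kappa)\le Cn\bar r\big(\log(2n/\bar r)+\log\log\kappa\big).$$
- **Part 2.** If $4\mid n$, $r\ge56$ and $\kappa\ge c_Wn^{C\bar r}$, then
$$\log N_W(n,\kappa)\ge c\,n\bar r\log(2n/\bar r).$$
- **Part 3.** Let $4\mid n$, $\|W\|\le n$ and $16\le q\le n$. If $(W+W^\top)/2$ has $q$ eigenvalues that are at most $-1/n$, then
$$\log N_W(n,n^C)\ge c\,nq\log(2n/q).$$

*Proof.* Part 1 is Lemma E.1.

**Proof of Part 2.** Take $L=\min\{\lfloor r/14\rfloor-3,\lfloor n/32\rfloor\}$, so that $\bar r/70\le L\le\bar r$. Apply Lemma A.4 with $j=\lfloor r/14\rfloor$, keep the first $L+3$ blocks, and use Lemma F.1.

**Proof of Part 3.** Run the procedure of Lemma A.4 in a $q$-dimensional subspace on which $x^\top Wx\le-\|x\|^2/n$. Each step removes at most two dimensions, so we obtain $E$ with at least $q/2$ columns and $E^\top WE=-I$. For every $y$,
$$\|y\|^2=-(Ey)^\top W(Ey)\ge\|Ey\|^2/n,$$
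so $\|E\|\le\sqrt n$. Apply Lemma F.1 with $L=\min\{\lfloor q/4\rfloor-3,\lfloor n/32\rfloor\}\ge q/64$. ∎

An *attack with $s$ bits of side information* is any procedure, possibly randomized and with unlimited running time, that outputs a guess for $X$. It receives $W,V,B$ and a string in $\{0,1\}^s$ that may depend arbitrarily on $X$.

**Theorem F.3 (Formal version of Theorem 1.4).** Let $W=-I_d$, $V=I_d$, $8\le d\le\sqrt n$ and $4\mid n$. There are $k\ge n/8$ and a distribution on $n^C$-regular inputs with one common output, such that the following holds for each $j\in[k]$. An attack with $s$ bits of side information finds at least $j$ of the first $k$ tokens to within distance $1$ with probability at most
$$2^s\binom kj\,n^{-jd/80}.$$
In particular, finding all tokens with probability $1/2$ requires $s\ge\frac1{640}nd\log_2n-1$.

*Proof.* Take $L=\lfloor d/2\rfloor-3$. Then $d/10\le L\le\sqrt n/2-3\le n/32$. Use the construction of Lemma F.1, with $\omega=-I_2$ and $E$ a coordinate inclusion. We have $m\ge\max\{8,\sqrt n/4\}\ge n^{1/4}$.

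The first $k$ tokens form $k/2$ pairs. For each pair, choose its point of $\mathcal Z_m^L$ independently and uniformly, and let $X$ be the resulting preimage.

The possible values of $x_i$ in (4) are at least $4$ apart, and the later steps move these coordinates by less than $1$. So a fixed guess for token $i$ can be within distance $1$ for at most one value of $v_i$. Any $j$ positions meet at least $j/2$ pairs. A fixed guess is therefore correct on a fixed set of $j$ positions with probability at most $m^{-Lj/2}\le n^{-jd/80}$.

The output is the same for all choices. Once the random coins are fixed, the attack thus has at most $2^s$ possible guesses. A union bound over the guesses and the sets of positions completes the proof. ∎

## References

[AEH17] C. Améndola, A. Engström, C. Haase. Maximum number of modes of Gaussian mixtures. arXiv:1702.05066.

[AZ99] N. Amenta, G. M. Ziegler. Deformed products and maximal shadows of polytopes. *Contemporary Mathematics* 223, 1999.

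[BN01] A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research* 26, 2001.

[CS94] R. Cominetti, J. San Martín. Asymptotic analysis of the exponential penalty trajectory in linear programming. *Mathematical Programming* 67, 1994.

[DSXY23] Y. Deng, Z. Song, S. Xie, C. Yang. Unmasking transformers: a theoretical approach to data recovery via attention weights. arXiv:2310.12462.

[HMK25] N. W. Henry, G. L. Marchetti, K. Kohn. Geometry of lightning self-attention: identifiability and dimension. ICLR 2025.

[Kho91] A. G. Khovanskii. *Fewnomials*. American Mathematical Society, 1991.

[Kon26] P. V. Konda. The identifiability and observability of deep normalized attention. arXiv:2610.09620.

[KPM21] H. Kim, G. Papamakarios, A. Mnih. The Lipschitz constant of self-attention. ICML 2021.

[MFT24] L. Madden, C. Fox, C. Thrampoulidis. Next-token prediction capacity: general upper bounds and a lower bound for transformers. arXiv:2405.13718.

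[MMCT26] M. Meyer, M. Michelessa, C. Chaux, V. Y. F. Tan. How many different outputs can a transformer generate? arXiv:2605.22223.

[NMC+25] G. Nikolaou, T. Mencattini, D. Crisostomi, A. Santilli, Y. Panagakis, E. Rodolà. Language models are injective and hence invertible. arXiv:2510.15511.

[PV91] P. M. Pardalos, S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization* 1, 1991.

[VBT21] J. Vuckovic, A. Baratin, R. Tachet des Combes. On the regularity of attention. arXiv:2102.05628.

[VSP+17] A. Vaswani et al. Attention is all you need. NeurIPS 2017.

[War68] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society* 133, 1968.

[Yar17] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.

[YC04] Y. Yomdin, G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.
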